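# Terminal radius and force bursts of the Chaplygin sleigh under discontinuous energy shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how the Chaplygin sleigh arrives at its target under the discontinuous energy shaping law of Ferguson, Donaire and Middleton. For any smooth friction, and from every state at which the law is defined, the heading decays as $t^{-1/2}$, the momentum and torque tend to zero, the force is bounded, and the path has a limiting turning radius. For almost every initial state this radius obeys a sharp bound set by a flutter instability. The bound is finite when the potential gains satisfy $l_2<2l_3$. For friction that is analytic near the target, the force fails to converge along some solution if and only if $l_2<2l_3$ and the longitudinal friction coefficient has a nonzero derivative at the target in an admissible direction. An open set of solutions then has infinitely many force bursts, of non-vanishing amplitude, at asymptotically geometric times.

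## 1 Introduction

A mechanical system with non-integrable velocity constraints cannot be stabilised at a point by smooth static feedback (Brockett, 1983). One remedy is to design the feedback in coordinates that are singular at the target (Astolfi, 1996). When this is combined with potential energy shaping, as by Fujimoto et al. (2012), the closed loop remains a dissipative mechanical system. Its stiffness is unbounded near the target, however, so a bound on the energy gives no bound on the actuator forces.

Ferguson et al. (2018a) proposed a law of this kind for the Chaplygin sleigh. It consists of a singular spring and a singular damper, and it uses neither the inertia nor the friction of the plant. They proved that the configuration converges. They left open the behaviour of the momentum and the control signals, which looked benign in simulation. The extension to chained systems by Ferguson et al. (2018b) also establishes convergence of the configuration only. We know of no later result on these points.

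Here we ask a geometric question that does not appear to have been considered: *along which curve does the sleigh arrive?* To leading order it arrives along a circle. For some gains, circles above a critical radius are unstable. If the friction also varies with position, the sleigh can lock onto the critical radius, and the force then fails to converge. This leads to an answer to the open question on the momentum and control signals, and to a tuning rule that makes the control converge for every inertia and every smooth friction.

Several ingredients have precedents in other settings. Cazzolli et al. (2020) showed that nonholonomic constraints can cause flutter under conservative loads. Moreau et al. (2002) studied feedback that tunes a system to a bifurcation. The long pauses between our bursts are an instance of delayed loss of stability (Neishtadt, 1987), and our exponentially accurate slow surface is built by the iteration method of Neishtadt (1984). The nearly conserved quantity in Lemma 9 is a modification of the Toda energy of the laser rate equations (Oppo and Politi, 1985).

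Section 2 recalls the closed loop and states the problem. Section 3 reduces the dynamics near the target, and Section 4 proves the main results, Propositions 7, 8 and 10. An example is given in Section 5 and conclusions in Section 6.

**Notation:** The letters $c$ and $C$ denote positive constants that may change between lines. We write $F\asymp G$ if $cG\le F\le CG$, and $F_+=\max(F,0)$. "Almost every" refers to Lebesgue measure.

## 2 Problem formulation

### 2.1 Chaplygin sleigh model and control law

The sleigh has configuration $q=(x,y,\theta)\in\mathbb R^3$, velocity $\nu=(v,\omega)$ and momentum $p=(mv,I\omega)$. Here $m$ is the mass, $l$ is the offset of the centre of mass, and $I$ is the moment of inertia about the contact point. With force $u_1$ and torque $u_2$, the equations are

$$
\dot q=(v\cos\theta,\ v\sin\theta,\ \omega),\qquad
\dot p=ml\omega\begin{bmatrix}\omega\\-v\end{bmatrix}-D(q,p)\nu+u. \tag{1}
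$$

Throughout, the friction matrix $D=D^\top\ge0$ is of class $C^\infty$.

Let $z_2=x\cos\theta+y\sin\theta$ and $z_3=x\sin\theta-y\cos\theta$. On the set $U=\{(q,p):\theta\neq0\}$, the coordinates of Ferguson et al. (2018a) are $w=(\theta,s,r)$, where $r=2z_3/\theta^2$ and $s=z_2/\theta-r$. Differentiation gives

$$
\dot w=Q_w\nu,\qquad
Q_w=\begin{bmatrix}0&1\\ 1/\theta&-(3s+r)/\theta-\theta r/2\\ 0&2s/\theta\end{bmatrix}. \tag{2}
$$

Their control law is

$$
u=-Q_w^\top Lw-\hat D\nu-\begin{bmatrix}0\\ k\omega/\theta^2\end{bmatrix}, \tag{3}
$$

with constant gains $L=\operatorname{diag}(l_1,l_2,l_3)>0$, $\hat D>0$ and $k>0$.

**Remark 1.** Three entries of $Q_w$ as printed in Ferguson et al. (2018a) disagree with the Jacobian formula that defines it there. The matrix (2) follows that definition, as the energy balance requires.

Put $B=D+\hat D$ and $\eta=\omega/\theta$. The shaped energy $\mathcal H_d=\frac12(mv^2+I\omega^2+w^\top Lw)$ satisfies $\dot{\mathcal H}_d=-\nu^\top B\nu-k\eta^2$. We use the following facts from Section 4 of that paper. Every solution starting in $U$ remains in $U$ for all $t\ge0$, the state $(w,p)$ is bounded, and

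$$
\theta(t)\to0,\qquad \int_0^\infty(v^2+\eta^2)\,dt<\infty. \tag{4}
$$

### 2.2 Problem statement

For bounded $(s,r)$,

$$
x=\theta(r+s)+O(\theta^3),\qquad y=\theta^2(r/2+s)+O(\theta^4).
$$

If $s\to0$ and $r\to R$, then $x=R\sin\theta+o(\theta)$ and $y=R(1-\cos\theta)+o(\theta^2)$. To this order the sleigh follows a circle of signed radius $R$, and we call $R$ the *terminal radius*. Our objective is to decide whether a terminal radius exists, which values it takes, and how it governs $p(t)$ and $u(t)$.

The answers involve the quantities

$$
\lambda=\frac{l_1}{k},\qquad \kappa=2l_3-l_2,\qquad d=B_{11}(0,0)>0,
$$

$$
g(r)=\frac{\kappa r^2}{k}-\frac dm,\qquad
\gamma(r)=\frac{r\,\partial_xD_{11}(0,0)+\partial_\theta D_{11}(0,0)}{m}.
$$

The *critical radius* is

$$
R_*=\sqrt{\frac{kd}{m\kappa}}\quad\text{if }\kappa>0,\qquad R_*=\infty\quad\text{if }\kappa\le0.
$$

Thus $g(r)<0$ exactly when $|r|<R_*$.

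## 3 Closed-loop dynamics near the target

The reduction uses two consecutive transformations. The first subtracts a slow creeping motion and exposes a fast oscillation. The second averages over that oscillation.

Reflection in the $x$ axis changes the signs of $y,\theta,s,r,\omega$ and $u_2$. It produces a closed loop of the same form, with the same $g$ and with $\gamma(r)$ replaced by $-\gamma(-r)$. We therefore take $\theta>0$ in all proofs.

Let $f=(s,v,\eta)$ and $\Theta=\operatorname{diag}(\theta,m\theta,I\theta^2)$. Equations (1)–(3) become

$$
\dot\theta=\theta\eta,\qquad \dot r=2s\eta,\qquad \Theta\dot f=\Phi(\theta,r,f), \tag{5}
$$

where

$$
\begin{aligned}
\Phi_1&=v-\theta\left(3s+r+\tfrac12\theta^2r\right)\eta,\\
\Phi_2&=-l_2s-\theta B_{11}v-\theta^2B_{12}\eta+ml\theta^3\eta^2,\\
\Phi_3&=-k\eta-l_1\theta^2+3l_2s^2-\kappa rs+\tfrac12l_2\theta^2rs-\theta B_{21}v-\theta^2\eta\,(B_{22}+mlv+I\eta).
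\end{aligned}
$$

Since $(q,p)$ is an entire function of $(\theta,r,f)$, the map $\Phi$ is smooth across $\theta=0$.

In this section $\theta$ is small, $r$ lies in a compact interval $\mathcal I$, and $f$ lies in a bounded set. The estimates are uniform on such sets.

### 3.1 Transformation $(s,v,\eta)\to(S,V,\zeta)$

For a surface $f=h(\theta,r)$, define

$$
\mathcal Lh=h_3\,(\theta\,\partial_\theta h+2h_1\,\partial_rh),\qquad \rho=\Phi(\theta,r,h)-\Theta\mathcal Lh.
$$

The surface is invariant under (5) exactly when its residual $\rho$ vanishes.

**Lemma 2.** (i) *There is a function $h$, smooth up to $\theta=0$, with $\rho=O(\theta^6)$ and*

$$
h_1=O(\theta^4),\quad h_2=O(\theta^3),\quad h_3=-\lambda\theta^2+O(\theta^4),\quad |\theta\partial_\theta h|+|\partial_rh|=O(\theta^2). \tag{6}
$$

(ii) *Suppose that $D$ is real analytic near $(0,0)$, and let $R\in\mathbb R$. For a small interval $\mathcal I$ centred at $R$, there is a function $h$, smooth for $\theta>0$, that satisfies (6) and $\rho=O(e^{-c_0/\theta})$ for some $c_0>0$.*

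*Proof.* See Appendix A. ∎

With either choice of $h$, set

$$
(S,V,N)=f-h,\qquad E=a^2=\tfrac12(l_2S^2+mV^2),\quad a\ge0,
$$

$$
\zeta=kN-3l_2S^2+\kappa rS-\theta b_0V,\qquad b_0=\frac{I\kappa r}{k}-B_{21}(0,0).
$$

The variable $a$ is the amplitude of the oscillation, and $\zeta$ measures the imbalance of torques. We collect error terms in

$$
\Lambda=(\theta^2+a^2)a+|\zeta|+|\rho|/\theta .
$$

**Lemma 3.** *There are polynomials $b_1,\dots,b_4$ in $r$ such that*

$$
\begin{aligned}
\dot S&=\frac V\theta+\frac{\kappa r^2}{k}S+\theta b_1V+b_2S^2+O(\Lambda),\\
\dot V&=-\frac{l_2S}{m\theta}-\Big(\frac dm+\theta\gamma(r)\Big)V+\theta b_3S+b_4V^2+O(\Lambda).
\end{aligned} \tag{7}
$$

*Moreover,*

$$
I\theta^2\dot\zeta=-k\zeta+O\big(\theta^2|\zeta|+\theta^2a+\theta a^2+|\rho|\big), \tag{8}
$$

$$
|u_1+l_2S/\theta|+|u_2|+|p|=O\big(a+|\zeta|/\theta+\theta^3\big). \tag{9}
$$

*Proof.* By (5),

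$$
\Theta\frac{d}{dt}(f-h)=\Phi(\theta,r,f)-\Phi(\theta,r,h)+\rho-\Theta\big[N\theta\partial_\theta h+2(S\eta+h_1N)\partial_rh\big].
$$

Let $\Lambda'=\theta^2(a+|N|)$. By (6) the square bracket is $O(\Lambda')$, and

$$
\begin{aligned}
\dot S&=V/\theta-(3S+r)N+O(\Lambda'+|\rho|/\theta),\\
m\dot V&=-l_2S/\theta-B_{11}V-\theta B_{12}N+O(\Lambda'+|\rho|/\theta),\\
I\theta^2\dot N&=-kN+3l_2S^2-\kappa rS-\theta B_{21}V+O(\Lambda'+|\rho|).
\end{aligned} \tag{10}
$$

We have $N=O(a+|\zeta|)$ and $B=B(0,0)+O(\theta+a)$. More precisely, Taylor's formula gives

$$
B_{11}=d+m\theta\gamma(r)+m\,\partial_{p_1}D_{11}(0,0)\,V+O(\theta^2+a^2+\theta|\zeta|).
$$

Substituting this expansion and $kN=3l_2S^2-\kappa rS+\theta b_0V+\zeta$ into (10) yields (7).

Differentiating $\zeta$ with (10) gives

$$
I\theta^2\dot\zeta=-k\zeta+\theta V(I\kappa r-kb_0-kB_{21})+O(\theta a^2+\Lambda'+|\rho|).
$$

The coefficient of $\theta V$ is $O(\theta+a)$ by the choice of $b_0$, which proves (8).

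Finally, $p=O(a+\theta|\zeta|+\theta^3)$. From (3) and (6),

$$
u_1=-l_2S/\theta+O(|p|+\theta^3),\qquad u_2=-\zeta/\theta+O(a+|p|+\theta^3).
$$

This proves (9). ∎

### 3.2 Transformation $(\theta,r,E)\to(\hat\theta,\hat r,\mathcal E)$

By (7), the pair $(S,V)$ oscillates with frequency close to $\sqrt{l_2/m}/\theta$. To remove the oscillatory terms from the remaining equations, define

$$
\hat\theta=\theta-\frac{\kappa mr}{kl_2}\,\theta^2V,\qquad
\hat r=r-\frac{\kappa mr}{kl_2}\,\theta SV,\qquad
\sigma(\theta,r)=g(r)-\theta\gamma(r).
$$

**Lemma 4.** *There is a polynomial $\mathcal E(\theta,r,S,V)=E\,(1+O(\theta))$ such that*

$$
\dot{\mathcal E}=\sigma\mathcal E+O(a\Lambda), \tag{11}
$$

$$
\dot{\hat\theta}=-\lambda\theta^3+\theta\,O\big(a^2+\theta a+|\zeta|+\theta^4\big), \tag{12}
$$

$$
\dot{\hat r}=-\frac{2\kappa r}{kl_2}\,\mathcal E+O\big((\theta+a)(a^2+|\zeta|)+\theta^2a+\theta^6\big). \tag{13}
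$$

*Proof.* Put $\mu=\frac12(\kappa r^2/k+d/m+\theta\gamma(r))$. From (7),

$$
\dot E=\sigma E-\mu(mV^2-l_2S^2)+\theta b_5SV+P_3+O(a\Lambda).
$$

Here $b_5$ is a polynomial in $r$, and $P_3$ is a cubic form in $(S,V)$ with coefficients polynomial in $r$. Since $\eta=O(a+|\zeta|+\theta^2)$, equation (7) also gives

$$
\frac{d}{dt}(\theta mSV)=mV^2-l_2S^2+\theta g(r)mSV+O(\theta^2a^2+\theta a^3+\theta a\Lambda). \tag{14}
$$

The operator $\mathcal R=V\partial_S-(l_2/m)S\partial_V$ is invertible on cubic forms, since its eigenvalues there are $\pm i\sqrt{l_2/m}$ and $\pm3i\sqrt{l_2/m}$. Let $F_3=\mathcal R^{-1}P_3$. Up to $O(a\Lambda)$, the derivative of $\theta F_3$ is $P_3$, and that of $\frac12\theta^2b_5S^2$ is $\theta b_5SV$. Therefore (11) holds with

$$
\mathcal E=E+\theta\mu mSV-\tfrac12\theta^2b_5S^2-\theta F_3 .
$$

Up to the errors in (12) and (13), respectively,

$$
\dot\theta=\theta(N+h_3)=-\lambda\theta^3-\frac{\kappa r}{k}\theta S,
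$$

$$
\dot r=2(S+h_1)(N+h_3)=-\frac{2\kappa r}{k}S^2=-\frac{2\kappa r}{kl_2}E+\frac{\kappa r}{kl_2}(mV^2-l_2S^2).
$$

By (7) and (14), the corrections in $\hat\theta$ and $\hat r$ cancel the last term of each line, within the same errors. ∎

**Remark 5.** The growth rate $\sigma$ contains the term $\kappa r^2/k$, which acts as negative damping when $\kappa>0$. This is consistent with passivity. By (13), the oscillation draws its energy from the potential $\frac12l_3r^2$, and in doing so it tightens the turn.

## 4 Asymptotic analysis

The analysis has three steps. We first show that every solution enters the range of Section 3 and has a terminal radius. We then determine which radii occur. Finally, we construct solutions that lock onto the critical radius. In the first two steps, $h$ is the function of Lemma 2(i).

**Lemma 6.** *Along every solution in $U$, the vector $f$ is bounded, $a\to0$, and $a^2+\theta^4$ is integrable at infinity. For large $t$,*

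$$
\zeta=O\big(\theta(\theta+a)a+\theta^5\big),\qquad
\dot{\mathcal E}=\sigma\mathcal E+O\big((\theta^2+\mathcal E)\mathcal E+\theta^8\big). \tag{15}
$$

*Proof.* Since $(w,p)$ is bounded and $\theta\eta=\omega$, the last equation of (5) reads $I\theta^2\dot\eta=-(k+O(\theta))\eta+O(1)$. Hence $\eta$ is bounded, and Section 3 applies for large $t$. In particular, $\dot a=O(a+|\zeta|+\theta^5)$ almost everywhere.

Suppose that $\varphi>0$ is locally Lipschitz, that $\theta^2\dot\varphi/\varphi\to0$, and that $\theta^2a+\theta a^2+\theta^6=O(\varphi)$. By (8), the ratio $Z=|\zeta|/\varphi$ eventually satisfies $I\theta^2\dot Z\le-\frac k2Z+C$. Thus $\zeta=O(\varphi)$. Apply this observation successively to

$$
\varphi=\theta,\qquad \varphi=\theta(\theta+a),\qquad \varphi=\theta(\theta+a)(a+\theta^3).
$$

In the first case $\dot\varphi/\varphi=\eta$ is bounded. In the other two, the preceding bound on $\zeta$ gives $\dot\varphi/\varphi=O(1)$ and $O(1/\theta)$, respectively. This proves the first estimate in (15). The second follows from (11) and $2\theta^5a\le\theta^2a^2+\theta^8$.

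Next, (14) gives

$$
2a^2=2mV^2-\frac{d}{dt}(\theta mSV)+O(\theta a^2+\theta^6).
$$

We have $V^2\le2v^2+O(\theta^6)$. Also, $\eta=N+h_3$ implies $\theta^4=O(\eta^2+a^2)$. For large $t$ it follows that

$$
a^2\le C(v^2+\eta^2)-\frac{d}{dt}(\theta mSV).
$$

By (4), $a^2$ is integrable, and hence so is $\theta^4$. Since $\dot a$ is bounded, $a\to0$. ∎

These estimates determine the behaviour of every solution, except for the force at the critical radius.

**Proposition 7.** *Every solution of (1), (3) that starts in $U$ has the following properties.*

1. *It has a terminal radius $R$, and $t\,\theta(t)^2\to k/(2l_1)$.*
2. *$p(t)\to0$, $u_2(t)\to0$, and $u_1(t)$ is bounded.*
3. *If $|R|\ne R_*$, then $|p(t)|+|u(t)|=O(t^{-3/2})$.*
4. *If $|R|=R_*$ and $\gamma(R)=0$, then $u(t)\to0$.*

*Proof.* By Lemma 6, $s$ tends to zero and is square integrable. Thus $\dot r=2s\eta$ is integrable, and $r$ has a limit $R$.

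Fix $\delta>0$ and apply Young's inequality to the term $\theta a$ in (12). For large $t$ this gives

$$
\frac{d}{dt}\log\hat\theta=-\lambda\hat\theta^2(1+\psi_1)+\psi_2,
$$

where $|\psi_1|\le\delta$ and $\psi_2$ is integrable. The derivative of $\hat\theta^{-2}\exp(-2\int_t^\infty\psi_2)$ is therefore $2\lambda(1+\psi_1)(1+o(1))$. Since $\delta$ is arbitrary and $\hat\theta/\theta\to1$, claim 1 follows. The limits in claim 2 follow from (9) and (15).

Suppose that $g(R)\ne0$. Then $\dot{\mathcal E}=(g(R)+o(1))\mathcal E+O(t^{-4})$, and $\mathcal E$ is bounded. Integrating forwards if $g(R)<0$, and backwards from infinity if $g(R)>0$, gives $\mathcal E=O(t^{-4})$. Hence

$$
a=O(\theta^4),\qquad \zeta=O(\theta^5), \tag{16}
$$

and (9) proves claim 3.

Now suppose that $g(R)=0$, and put

$$
\beta=\frac{4\kappa^2R_*^2}{k^2l_2}>0. \tag{17}
$$

By (13) and (15),

$$
\frac{d}{dt}g(\hat r)=-(\beta+o(1))\mathcal E+O(\theta^2a+\theta^5).
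$$

For a large constant $C$, the function $G=g(\hat r)+C\int_t^\infty\theta^4$ therefore satisfies $\dot G\le-\beta\mathcal E/2$ eventually. Since $G\to0$, it is eventually nonnegative. Moreover, $g(r)=G+O(t^{-1}+\mathcal E)$.

With $C$ large enough, define

$$
\Gamma(t)=\sup_{\tau\ge t}|\gamma(r(\tau))|\,\theta(\tau)+\frac Ct,\qquad
F=\mathcal E\exp\Big(-C\int_t^\infty\mathcal E\Big).
$$

Then (15) gives $\dot F\ge(G-\Gamma)F-Ct^{-4}$. As $F\to0$ and $\Gamma$ is decreasing,

$$
F(t)\le\frac2\beta\int_t^\infty\big(\Gamma(t)-G(\tau)\big)_+\big(-\dot G(\tau)\big)\,d\tau+Ct^{-3}
\le\frac{\Gamma(t)^2}{\beta}+Ct^{-3}.
$$

By claim 1, $\Gamma=O(\theta)$, and $\Gamma=o(\theta)$ if $\gamma(R)=0$. Since $F/a^2\to1$ wherever $a\neq0$, the same estimates hold for $a$. Equation (9) now completes claims 2 and 4. ∎

When $\kappa>0$, the flutter limits the terminal radius, however large the initial energy is.

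**Proposition 8.** *For almost every initial condition in $U$, the terminal radius satisfies $|R|\le R_*$. Conversely, every $R_0$ with $|R_0|<R_*$ is a terminal radius, and every neighbourhood of $R_0$ contains the terminal radii of a non-empty open set of initial conditions.*

*Proof.* Use the coordinates $X=(\theta,r,S,V,\zeta)$. For $g(R_0)\ne0$ and small $\delta>0$, let

$$
W=\{0<\theta\le\delta,\ |r-R_0|\le\delta,\ \mathcal E\le\theta^6,\ |\zeta|\le\theta^4\},
$$

taken within the range $a\le1$. On $W$,

$$
\dot\theta=-\lambda\theta^3(1+O(\theta)),\qquad \dot r=O(\theta^5). \tag{18}
$$

*Case $g(R_0)<0$.* On the face $\mathcal E=\theta^6$, equation (11) gives $\dot{\mathcal E}=(g(R_0)+O(\delta))\theta^6$. On the face $|\zeta|=\theta^4$, equation (8) gives $I\theta^2\frac{d}{dt}|\zeta|=-k\theta^4+O(\theta^5)$. By (18), the flow points into $W$ on both faces, $\theta$ decreases, and $r$ changes by $O(\delta^3)$ in total.

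A solution starting in $W$ with $|r-R_0|\le\delta/2$ therefore stays in $W$. By (18), $r(t)$ converges uniformly over these solutions. Thus $R$ depends continuously on their initial conditions, and $R=r(0)+O(\delta^3)$. The converse claims follow from the intermediate value theorem on the segment $\theta=\delta/2$, $S=V=\zeta=0$.

*Case $g(R_0)>0$.* Let $W_\infty$ be the set of points whose forward solutions stay in $W$. We claim that $W_\infty$ meets each plane of constant $(\theta,r,\zeta)$ in at most one point.

Suppose that there are two such points, and let $\Delta X$ be the difference of their solutions. By (18), their headings satisfy $\theta_1\asymp\theta_2$ for all time, uniformly in small $\delta$. By (5), (8) and (10), the functions

$$
\dot\theta,\qquad \dot r,\qquad \dot S-\frac V\theta,\qquad \dot V+\frac{l_2S}{m\theta},\qquad I\theta^2\dot\zeta
$$

are smooth in $X$ up to $\theta=0$. Their linear parts at $(0,R_0,0,0,0)$ are

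$$
0,\qquad 0,\qquad \frac{\kappa R_0^2S-R_0\zeta}{k},\qquad -\frac dmV,\qquad -k\zeta .
$$

On $W$ we have $S,V=O(\theta^3)$ and $\theta^2\dot\zeta=O(\theta^4)$. Replacing $\theta_2$ by $\theta_1$ in the singular coefficients therefore costs only $O(\delta|\Delta\theta|)$. Up to errors $O(\delta|\Delta X|)$, we obtain $\Delta\dot\theta=\Delta\dot r=0$ and

$$
\Delta\dot S=\frac{\Delta V}{\theta_1}+\frac{\kappa R_0^2\Delta S-R_0\Delta\zeta}{k},\qquad
\Delta\dot V=-\frac{l_2\Delta S}{m\theta_1}-\frac dm\Delta V,\qquad
I\theta_1^2\Delta\dot\zeta=-k\Delta\zeta .
$$

Define $A\ge0$ by

$$
A^2=\tfrac12\big(l_2(\Delta S)^2+m(\Delta V)^2\big)+\theta_1\,\mu(0,R_0)\,m\,\Delta S\,\Delta V.
$$

As in Lemma 4,

$$
\frac{d}{dt}A^2=g(R_0)A^2+O\big(\delta|\Delta X|^2+A|\Delta\zeta|\big).
$$

Consider the cone $|\Delta\theta|+|\Delta r|\le A$, $|\Delta\zeta|\le\delta'A$. Choose $\delta'$ small, and then $\delta$ much smaller. In the cone, $\dot A\ge g(R_0)A/4$, while $|\Delta\theta|+|\Delta r|$ grows at a rate $O(\delta A)$. On the face $|\Delta\zeta|=\delta'A$, the quantity $|\Delta\zeta|$ decreases. The cone is thus invariant. The difference starts in it with $A>0$, so $A$ grows exponentially. This contradicts the boundedness of $W$ and proves the claim.

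The Borel set $W_\infty$ is null by Fubini's theorem. By (16), every solution with $g(R)>0$ eventually lies in one of countably many such sets. For each integer $n$, the time-$n$ flow map is a local diffeomorphism, so it pulls null sets back to null sets. The initial conditions with $|R|>R_*$ therefore form a null set. ∎

One might expect the case $|R|=R_*$ to be exceptional too. This fails when the friction decreases along the approach. The threshold $\sigma=0$ then keeps moving to smaller radii, and by (13) the radius can follow it only by exciting the oscillation again.

To make this precise, suppose that $\kappa>0$, that $D$ is analytic near $(0,0)$, and that $\gamma_0=\gamma(R)>0$ for some $R\in\{\pm R_*\}$. Take $h$, $\mathcal I$ and $c_0$ from Lemma 2(ii), with $0\notin\mathcal I$. With $\beta$ as in (17), define

$$
\xi=\frac{\sigma(\hat\theta,\hat r)}{\gamma_0\hat\theta},\qquad
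Y=\frac{\beta\mathcal E}{\gamma_0\lambda\hat\theta^3},\qquad
K=\xi^2+\frac{2\lambda}{\gamma_0}\,\hat\theta\,\big(Y-(1+\xi)\log Y\big),
$$

and put $\varpi=\theta^{5/2}(1+Y)$. The next lemma shows that $K$ is almost conserved over infinite time.

**Lemma 9.** *Under these assumptions there is a non-empty open set of initial conditions whose solutions satisfy, for all $t\ge0$,*

$$
|\xi|\le\tfrac12,\qquad a+|r-R|=O(\theta),\qquad |\zeta|\le\theta^{3/2}a,\qquad \Lambda=O(\theta^{3/2}a), \tag{19}
$$

$$
\dot\xi=\lambda\hat\theta^2(1+\xi-Y)+O(\varpi),\qquad
\frac{d}{dt}\log Y=\gamma_0\hat\theta\xi+O(\theta^{3/2}). \tag{20}
$$

*Along each of them, $K\to\varepsilon^2$ for some $\varepsilon\in(0,1)$.*

*Proof.* Fix $\varepsilon_0\in(0,\frac14]$ with $4\gamma_0\varepsilon_0^2/\lambda\le c_0$. For small $\theta_0$, consider the initial conditions with

$$
\theta<\theta_0,\quad r\in\operatorname{int}\mathcal I,\quad a<1,\quad |\xi|<\tfrac12,\quad \tfrac12\varepsilon_0^2<K<\varepsilon_0^2,\quad |\zeta|<\theta^{3/2}a.
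$$

This open set is non-empty. Indeed, take $V=\zeta=0$, solve $\sigma(\theta,r)=0$ for $r$, and choose $S\asymp\theta$ so that $K=\frac34\varepsilon_0^2$.

Follow such a solution for as long as

$$
\theta\le2\theta_0,\quad r\in\mathcal I,\quad 0<a\le1,\quad |\xi|\le\tfrac12,\quad K\le2\varepsilon_0^2,\quad |\zeta|\le\theta^{3/2}a. \tag{21}
$$

We show that none of these conditions can fail. All constants below are independent of $\theta_0$.

For $|\xi|\le\frac12$ we have $Y-(1+\xi)\log Y\ge\frac14(Y+|\log Y|)$. The bound on $K$ therefore implies

$$
\xi^2\le\tfrac18,\qquad \hat\theta\,(Y+|\log Y|)\le c_0. \tag{22}
$$

Since $a^2\asymp\theta^3Y$, this gives

$$
c\,\theta^{3/2}e^{-c_0/(2\theta)}\le a\le C\theta .
$$

The lower bound yields $\rho=O(\theta^6a)$, and hence $\Lambda=O(\theta^{3/2}a)$. This is where analyticity is used. Also, $g(\hat r)=O(\theta)$ gives $r-R=O(\theta)$.

On the face $|\zeta|=\theta^{3/2}a$, equation (8) gives $I\theta^2\frac{d}{dt}\log|\zeta|=-k+O(\theta^{1/2})$, whereas $\frac{d}{dt}\log(\theta^{3/2}a)=O(1)$. The flow points inwards there. It remains to maintain the bounds on $\theta$ and $K$.

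Both $\theta a^2$ and $\theta^2a$ are $O(\theta\varpi)$. Equations (12) and (13) thus give

$$
\dot{\hat\theta}=-\lambda\hat\theta^3+O(\theta\varpi),\qquad
\frac{d}{dt}\sigma(\hat\theta,\hat r)=-\beta\mathcal E+\gamma_0\lambda\hat\theta^3+O(\theta\varpi).
$$

Since $a=O(\theta)$, equation (12) also gives $\dot{\hat\theta}=O(\theta^3)$. Together with (11), these relations prove (20). They also give

$$
\frac{d}{dt}(\hat\theta Y)=\gamma_0\hat\theta^2\xi Y+O(\varpi),\qquad
\frac{d}{dt}\big(\hat\theta(1+\xi)\big)=-\lambda\hat\theta^3Y+O(\theta\varpi).
$$

Consequently,

$$
\dot K=2\lambda\hat\theta^2\xi\,\big[(1+\xi-Y)+Y-(1+\xi)\big]
+O\big(\varpi+\theta\varpi|\log Y|+\theta^3Y|\log Y|\big).
$$

The square bracket vanishes. By (22), $\theta|\log Y|=O(1)$ and $Y|\log Y|=O(1+Y\log(1/\theta))$. Hence $\dot K=O(\varpi)$.

To integrate this error, observe that for small $\theta_0$,

$$
\frac{d}{dt}\big(\hat\theta^{1/2}(5+\xi)\big)
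=-\lambda\hat\theta^{5/2}\Big(Y+\frac{3-\xi}{2}\Big)+O(\theta^{1/2}\varpi)\le-\frac\lambda2\varpi .
$$

It follows that $\hat\theta(t)\le\frac32\hat\theta(0)$ and $\int\varpi\,dt=O(\theta_0^{1/2})$. For small $\theta_0$, we therefore have $\theta<2\theta_0$, and the total variation of $K$ is less than $\varepsilon_0^2/4$. Thus (21) holds for all time, and $K$ has a limit in $(\varepsilon_0^2/4,\,2\varepsilon_0^2)$. ∎

The limit $\varepsilon$ fixes both the size and the spacing of the bursts.

**Proposition 10.** *Suppose that $l_2<2l_3$, that $D$ is real analytic near $(0,0)$, and that $\gamma(R)\neq0$ for some $R\in\{\pm R_*\}$. Then there is a non-empty open subset of $U$ whose solutions all have terminal radius $R$. For each of them there are $\varepsilon\in(0,1)$ and disjoint intervals $T_n=[t_n,t_n']$, with $t_n\to\infty$, such that:*

1. *$t_n'/t_n\to1$ and $\displaystyle\frac{t_{n+1}}{t_n}\to\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2$.*
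2. *$u(t)=O(t^{-1/2})$ outside the intervals $T_n$.*
3. *$\displaystyle\max_{T_n}|u_1|\to\frac{\varepsilon\,k\,l_2\,|\gamma(R)|}{2\kappa R_*}>0$, and $\displaystyle\int_{T_n}u_1^2\,dt\ge c\sqrt{t_n}$ for large $n$.*

*Proof.* After a reflection if necessary, we may assume that $\gamma(R)>0$ and take a solution from Lemma 9. Its terminal radius is $R$ by (19), and $\lambda\hat\theta^2=(1+o(1))/(2t)$ by Proposition 7. We consider only large times.

Whenever $Y=\hat\theta$, we have $K=\xi^2+o(1)$, and so $\xi=\pm\varepsilon+o(1)$. By (20), the derivative of $\log(Y/\hat\theta)$ is then nonzero and has the sign of $\xi$. Time therefore splits into alternating *quiet* intervals, where $Y<\hat\theta$, and *active* intervals, where $Y\ge\hat\theta$. An active interval begins with $\xi=\varepsilon+o(1)$, and a quiet one begins with $\xi=-\varepsilon+o(1)$.

On a quiet interval, (20) gives

$$
\frac{d}{dt}\log(1+\xi)=\frac{1+o(1)}{2t}.
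$$

Since $\xi$ is bounded, the interval is finite. The ratio of its endpoints tends to $((1+\varepsilon)/(1-\varepsilon))^2$. On the interval $a=O(\theta^2)$, so $u=O(\theta)$ by (9) and (19).

On an active interval, $|\log Y|=O(\log t)$ by (22). The definition of $K$ then gives

$$
\frac{2\lambda}{\gamma_0}\hat\theta Y=\varepsilon^2-\xi^2+o(1),\qquad\text{that is,}\qquad
\frac{E}{\theta^2}=\frac{\gamma_0^2}{2\beta}(\varepsilon^2-\xi^2)+o(1). \tag{23}
$$

In the strip $|\xi|\le\varepsilon/2$, equations (20) and (23) give $-\dot\xi\asymp\theta$. The strip can thus be crossed only once, downwards. Before the crossing, $\frac{d}{dt}\log Y\ge c\theta$, and after it, $\frac{d}{dt}\log Y\le-c\theta$.

Hence, if an active interval contains $[\tau,t]$, then $\int_\tau^t\theta=O(\log t)$, and so $\sqrt t-\sqrt\tau=O(\log t)$. Each active interval is therefore finite, and the ratio of its endpoints tends to one. Taking the active intervals as the $T_n$ proves claims 1 and 2.

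Let $\phi$ be the polar angle of $(\sqrt{l_2}\,S,\sqrt m\,V)$. By (7) and (19),

$$
\dot\phi=-\frac{\sqrt{l_2/m}}{\theta}+O(1).
$$

By (9) and (23), on $T_n$ we have

$$
u_1=-\frac{\sqrt{2l_2E}}{\theta}\cos\phi+o(1)
=-\gamma_0\sqrt{\frac{l_2}{\beta}\,(\varepsilon^2-\xi^2)_+}\;\cos\phi+o(1).
$$

Within time $O(\theta)$ of the zero of $\xi$ there is an instant at which $|\cos\phi|=1$, and $\xi=o(1)$ at that instant. The maximum of $|u_1|$ thus tends to $\gamma_0\varepsilon\sqrt{l_2/\beta}$, which is the stated value by (17).

Finally, crossing the strip takes a time of order $\sqrt{t_n}$. For a fixed fraction of that time, $|\cos\phi|\ge\frac12$. This proves the integral bound. ∎

**Corollary 11.** *Let $D$ be real analytic near $(0,0)$. Then $u(t)\to0$ along every solution in $U$ if and only if*

$$
l_2\ge2l_3\qquad\text{or}\qquad \partial_xD_{11}(0,0)=\partial_\theta D_{11}(0,0)=0.
$$

*Sufficiency holds for every smooth $D$. If $l_2\ge2l_3$, then $|p|+|u|=O(t^{-3/2})$ along every solution in $U$, for every inertia and every smooth $D$.*

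*Proof.* If $l_2\ge2l_3$, then $R_*=\infty$ and Proposition 7(3) applies. Otherwise $0<R_*<\infty$, and the two derivatives vanish exactly when $\gamma(R_*)=\gamma(-R_*)=0$. The result follows from Proposition 7(3)–(4) and Proposition 10. ∎

## 5 Numerical example

We evaluate the formulas for the data simulated by Ferguson et al. (2018a); no new simulation is reported. These data are $m=2$, $I=3$, $l=1$, $k=0.1$ and

$$
L=\operatorname{diag}(2,\,0.5,\,0.8),\qquad \hat D=\operatorname{diag}(4,8),\qquad
D=\operatorname{diag}\big((0.1+p_1^2)^{-1/2},\,(0.1+p_2^2)^{-1/2}\big).
$$

Here $\kappa=1.1$ and $d=4+\sqrt{10}$. Every solution satisfies $|\theta(t)|\sim(40t)^{-1/2}$, and almost every solution arrives with radius at most $R_*\approx0.571$. The friction does not depend on $q$, so $p\to0$ and $u\to0$ along every solution. This proves the behaviour suggested by their simulations.

Now add $\delta(1+\sin x)$ to $D_{11}$, with $\delta>0$ arbitrarily small. This only increases the friction, but it gives $\gamma(r)=\delta r/2$. By Proposition 10, an open set of solutions has infinitely many bursts, with limiting amplitude $\varepsilon\delta/88$. The bursts are small, but they last longer and longer, and $\int_0^\infty u_1^2\,dt=\infty$. Raising $l_2$ from $0.5$ to $1.6$ removes them for every $\delta$.

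## 6 Conclusion

Under the discontinuous energy shaping law (3), the Chaplygin sleigh has a terminal turning radius, which is at most $R_*$ for almost every initial condition. The momentum and torque always converge to zero, and the force is always bounded. When $l_2<2l_3$, an arbitrarily small analytic variation of the friction with position can destroy convergence of the force. The choice $l_2\ge2l_3$ secures convergence without any knowledge of the plant. The burst construction does not cover friction that is smooth but not analytic, and we have not treated chained systems of dimension greater than three.

## Appendix A. Proofs

**Proof of Lemma 2.** (i) We have $\Phi(0,r,0)=0$, and

$$
\partial_f\Phi(0,r,0)=\begin{bmatrix}0&1&0\\-l_2&0&0\\-\kappa r&0&-k\end{bmatrix}
$$

is invertible. For $r$ near $\mathcal I$ and small $\theta$ and $b$, the equation $\Phi(\theta,r,f)=b$ therefore has a unique small solution $f=\Psi(\theta,r,b)$, and $\Psi$ is smooth.

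Let $h=\Psi(\theta,r,0)$. The equations $\Phi_1=\Phi_2=0$ give $h_2=O(\theta|h_3|)$ and $h_1=O(\theta^2|h_3|)$. Then $\Phi_3=0$ gives $h_3=-\lambda\theta^2+O(\theta^4)$. Since $h$ is smooth, the operators $\theta\partial_\theta$ and $\partial_r$ preserve these orders. This proves (6), and $\rho=-\Theta\mathcal Lh=O(\theta^6)$.

(ii) For some $\varrho>0$, the map $\Psi$ is holomorphic, Lipschitz and bounded by $1$ near the closed complex polydisc $|\theta|,|r-R|,|b|\le2\varrho$. Define

$$
h^{(0)}=0,\qquad h^{(j+1)}=\Psi\big(\theta,r,\Theta\mathcal Lh^{(j)}\big).
$$

For a small $c_1>0$ and an integer $n\ge2$, consider the nested polydiscs

$$
P_j=\Big\{|\theta|<\Big(2-\frac jn\Big)\frac{c_1}{n},\ \ |r-R|<\Big(2-\frac jn\Big)\varrho\Big\},\qquad 0\le j\le n.
$$

By Cauchy's estimate, $\theta\partial_\theta$ and $\partial_r$ have norm $O(n)$ as maps from bounded holomorphic functions on $P_j$ to those on $P_{j+1}$. On these sets $\Theta=O(c_1/n)$. Hence, for $h$ and $h'$ holomorphic and bounded by $1$ on $P_j$,

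$$
\sup_{P_{j+1}}|\Theta\mathcal Lh-\Theta\mathcal Lh'|\le Cc_1\sup_{P_j}|h-h'|,
$$

where $C$ is independent of $n$, $j$ and $c_1$.

Fix $c_1$ small enough. By induction, $h^{(j)}$ is holomorphic and bounded by $1$ on $P_j$, and $\sup_{P_{j+1}}|h^{(j+1)}-h^{(j)}|$ at least halves at each step. Also, $h^{(2)}-h^{(1)}=O(|\theta|^6)$ by part (i). On $P_n$ we therefore have

$$
h^{(n)}-h^{(1)}=O(n^{-6}),\qquad h^{(n)}-h^{(n-1)}=O(2^{-n}).
$$

On the smaller set $|\theta|\le3c_1/(4n)$, $|r-R|\le\varrho/2$, the same bounds hold after applying $\theta\partial_\theta$ or $\partial_r$. The residual of $h^{(n)}$ equals $\Theta\mathcal Lh^{(n-1)}-\Theta\mathcal Lh^{(n)}$, so it is $O(2^{-n})$ there.

Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$. For small real $\theta>0$ and $r\in\mathcal I=[R-\varrho/2,R+\varrho/2]$, define the real function

$$
h=\sum_n\chi\Big(\frac{c_1}{2\theta}-n\Big)\,h^{(n)}.
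$$

At each $\theta$, at most two consecutive indices contribute, and they satisfy $n=c_1/(2\theta)+O(1)$. Thus $h-h^{(n)}$ and its images under $\theta\partial_\theta$ and $\partial_r$ are $O(n2^{-n})$. It follows that $h$ satisfies (6), and that $\rho=O(n2^{-n})=O(e^{-c_0/\theta})$ with $c_0=c_1/4$. ∎
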